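\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\gap}{gap}

\title{Collaborative Learning Beyond the Best Arm:\\ Round--Speedup Tradeoffs for Combinatorial Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Zhang and Zhou showed that $K$ agents can find the best of $n$ arms with nearly linear speedup in $O(\ln K)$ rounds of interaction, however large $n$ is. We prove that this independence of $n$ holds for every combinatorial exploration problem. If the feasible solutions are arbitrary sets of at most $k$ arms, then $\rho$ communication steps give speedup $K^{\rho/(\rho+k)}$, up to factors polynomial in $k$ and in logarithms. In particular, $O(k\ln K)$ rounds always give nearly linear speedup. The exponent is optimal whenever $\rho$ divides $k$, already for finding a best path. For matroids of rank $k$ the dependence on $k$ is exponentially milder: $\Theta(\ln(kK)/\ln\alpha)$ rounds are necessary and sufficient for speedup $K/\alpha$, provided that $\alpha$ and $K/\alpha$ are at least polylogarithmic.
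\end{abstract}

\section{Introduction}

How much faster than a single learner can a team be, if its members rarely talk? Tao, Zhang and Zhou~\cite{TZZ}, following Hillel et al.~\cite{HKKLS}, studied this question for best arm identification. They showed that $K$ agents obtain speedup $\tilde\Omega(K^{\rho/(\rho+1)})$ from $\rho$ communication steps. The number of arms does not enter the exponent, because each agent can adapt to its own observations between two steps. Agents that fix their pulls at the start of each round lose a power of the number of arms.

That algorithm relies on the answer being a single arm: when the arms are dealt out at random, some agent receives the whole answer. If the answer is a path, a matching or a team, typically no agent does. Karpov, Zhang and Zhou~\cite{KZZ} handled the top-$k$ problem by exploiting its symmetry, and described the best arm case as a lucky one. In this paper we show that no symmetry or other structure is needed. The required interaction is bounded in terms of the number of agents and the size of the \emph{answer}.

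\paragraph{Combinatorial Pure Exploration.}
There are $n$ arms. A pull of arm $u$ returns an independent reward in $[0,1]$ with unknown mean $\theta_u$. A \emph{problem} is a known family $\F$ of at least two \emph{solutions}, each a nonempty set of at most $k$ arms, such that every arm lies in some solution. The value of $S\in\F$ is $f_S(\theta)=\sum_{u\in S}\theta_u$. We must find the solution $S^*$ of largest value, which is assumed to be unique. Following \cite{CLKLC}, let
\[
\gap(S)=f_{S^*}(\theta)-f_S(\theta),\qquad
\Delta_u=\min\{\gap(S): u\in S\triangle S^*\},\qquad
H(\theta)=\sum_u\Delta_u^{-2},
\]
where $\min\emptyset=\infty$. Our general algorithm also allows nonlinear values: $f_S$ may be any known function of $(\theta_u)_{u\in S}$ that takes values in $[0,k]$ and is $k$-Lipschitz in the maximum norm.

\paragraph{Collaborative Exploration.}
We use the model of \cite{TZZ}. There are $K$ agents, who work in rounds. Within a round an agent pulls arms adaptively, but sees none of the other agents' new rewards. Consecutive rounds are separated by a \emph{communication step}, in which the agents broadcast arbitrary messages. Thus $\rho$ steps correspond to $\rho+1$ rounds. A round lasts as long as the largest number of pulls that an agent makes in it, and the \emph{time} is the total length of the rounds. At the end every agent must output $S^*$. Local computation is free.

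\paragraph{Speedup.}
For additive values, $H(\theta)$ is the standard measure of centralized complexity. A single agent needs $\Omega(H(\theta))$ pulls to identify $S^*$ with high confidence under Gaussian noise. Conversely, $\tilde O(k^2H(\theta))$ pulls suffice, and $\tilde O(H(\theta))$ suffice for matroids \cite{CLKLC,CGL}. For nonlinear values $H(\theta)$ is only an upper bound, up to such factors.

We work in the fixed-time setting and measure speedup as in \cite{KZZ}. An algorithm that is given a bound $H$ has \emph{speedup} $\beta$ if it always stops within time $H/\beta$, and succeeds with probability $0.99$ on every instance with $H(\theta)\le H$. Giving it $H$ is the same as giving it a time budget. Our algorithms accept any error probability $\delta$ as a further input. Throughout,
\[
L=\lceil C_0\ln(2nKH/\delta)\rceil
\]
for a sufficiently large absolute constant $C_0$.

\paragraph{Our Contributions.}
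Table~\ref{tab} lists the results.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
problem & communication steps & speedup & UB/LB & ref.\\ \hline
best arm & $\rho$ & $\tilde\Omega(K^{\rho/(\rho+1)})$ & UB & \cite{TZZ}\\
 & $\Omega\big(\frac{\ln K}{\ln\alpha+\ln\ln K}\big)$ & $K/\alpha$ & LB & \cite{TZZ}\\ \hline
any family & $\rho$ & $\tilde\Omega(K/n^{1/\rho})$ & UB & batching\\
 & $\rho$ & $\tilde\Omega(K^{\rho/(\rho+k)})$ & UB & \textbf{Theorem~\ref{thm:general}}\\
paths & $\rho\le k$ & $\tilde O(K^{1/(1+\lfloor k/\rho\rfloor)})$ & LB & \textbf{Theorem~\ref{thm:paths}}\\ \hline
matroids & $O\big(\frac{\ln(kK)}{\ln\alpha}\big)$ & $\tilde\Omega(K/\alpha)$ & UB & \textbf{Theorem~\ref{thm:matroid}}\\
 & $\Omega\big(\frac{\ln k}{\ln\alpha+\ln\ln k}\big)$ & $K/\alpha\gg\ln k$ & LB & \textbf{Theorem~\ref{thm:matroid-lb}}\\ \hline
\end{tabular}
\caption{Round--speedup tradeoffs for solutions of size at most $k$, with $2\le\alpha\le K\le H$. Tildes hide powers of $L$. In the middle block they also hide powers of $k$.}
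\label{tab}
\end{table}

\begin{enumerate}
\item \emph{Every combinatorial problem is scalable.} For every family, $\rho$ steps give speedup $\tilde\Omega(K^{\rho/(\rho+k)})$. Hence $O(k\ln K)$ rounds give speedup $\tilde\Omega(K)$, whatever the number of arms and whatever the gaps. The tradeoff of \cite{TZZ} is the case $k=1$.

\item \emph{Optimality of the exponent.} For paths with $k$ arcs, the exponent $\rho/(\rho+k)$ cannot be improved when $\rho$ divides $k$. For every $c\in(0,1)$, the worst-case number of steps needed for speedup $\tilde\Omega(K^c)$ lies between $ck$ and $\lceil ck/(1-c)\rceil$.

\item \emph{The round complexity of matroids.} For the bases of a matroid of rank $k$, $O(\ln(kK)/\ln\alpha)$ steps give speedup $\tilde\Omega(K/\alpha)$, with no polynomial loss in $k$. We prove that the term in $k$ is necessary, and the term in $K$ is necessary by \cite{TZZ}. So the bound is tight up to a constant factor once $\alpha$ and $K/\alpha$ exceed a fixed power of $L$.
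\end{enumerate}

The cost of a large answer is thus linear in $k$ for general families and logarithmic for matroids. By \cite{KZZ} it is doubly logarithmic for top-$k$. We do not determine the exact exponent when $\rho$ does not divide $k$. In particular, for general families and small $\alpha$, a gap remains between roughly $k+\ln K/\ln\alpha$ and $k\ln K/\ln\alpha$ steps.

\paragraph{Related Works.}
Centralized combinatorial exploration was introduced in \cite{CLKLC}. Sharper sample bounds appear in \cite{CGL} for matroids and in \cite{CGLQW,KJKJ} for general families.

Elimination algorithms can be run in batches, and a batch can be split evenly among the agents. Sampling all surviving arms equally in each batch gives the speedup $K/n^{1/\rho}$ in Table~\ref{tab}. Batched exploration is studied in \cite{AAAK,TD}, and the collaborative algorithms for kernel bandits in \cite{DCKH} also proceed in batches. The number of rounds that such methods need for nearly linear speedup grows with the size of the problem or with the inverse gaps.

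The closest work is \cite{KZZ}. It shows that speedup $\sqrt K$ for top-$k$ takes $\Theta(\ln(\ln k/\ln K))$ rounds when $k$ is large. Communication volume for the best arm problem is studied in \cite{KZ}. We know of no earlier algorithm for general families, or for general matroids, that has nearly linear speedup with a round count depending only on $k$ and $K$.

\section{Techniques Overview}

\paragraph{Lower bounds.}
Both hard distributions are trees of independent sub-instances. At each node some arms encode a pointer to the only child that matters. Reading a pointer costs about $H$ pulls, which the team can afford and a single agent cannot. The team therefore spends few pulls deep in the correct branch until it has communicated. Hierarchical instances of this kind were used in \cite{KZZ}, where the pointer is a count and the size of the instance squares at each level.

For paths, our pointer is one good arc among many parallel arcs. For matroids, it is a codeword that hides the pointer as in Wyner's coset coding~\cite{Wyner}. We build a matroid in which contracting a codeword leaves a prescribed minor, so that the size grows by only a factor of about $\alpha$ per level. Modifying a uniform matroid near well-separated sets is an idea that appears in \cite{Knuth,BH}.

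\paragraph{Algorithm for general families.}
An agent with a random $1/\beta$ fraction of the arms holds $S^*$ with probability about $\beta^{-k}$. Waiting for some agent to hold it therefore limits the speedup to $K^{1/k}$. To go further, we must learn from rounds in which no agent sees the answer.

Each agent runs a form of successive halving~\cite{KKS} on the solutions that it can assemble from its sample. Suppose that all agents abandon an arm $u$ at accuracy $\eps$. Then a random sample is unlikely to contain an $\eps$-optimal solution through $u$. A covering lemma of Kahn--Kalai type~\cite{PP} now implies that all these solutions are covered by a collection of partial solutions of small total probability. So in the next round we can afford to sample these partial solutions as units, $K/\beta$ times more often than before. This multiplies the chance of assembling $S^*$ by about $K/\beta$. The process ends when $(K/\beta)^\rho\ge\beta^k$, which gives the exponent.

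\paragraph{Algorithm for matroids.}
We reduce the number of arms to $O(kK)$ and then use batches. In the spirit of Clarkson's method~\cite{Clarkson}, the agents collect a set of accurately measured arms that misses fewer and fewer elements of a nearly optimal basis. An agent discards an arm if it is usually spanned by better-looking arms among the measured ones and a random subsample of its own. This rule can be wrong. However, a sampling argument as in \cite{KKT,CGL} shows that it keeps few arms, and a rank argument shows that it loses few basis elements. The number of missing elements falls by a factor $\alpha$ per iteration.

\section{Lower Bounds for Fixed-Time Distributed Algorithms}
\label{sec:lb}

In this section we prove the following two theorems. All rewards are Bernoulli with means in $[1/4,3/4]$. An algorithm \emph{solves} a problem at complexity $H$ if it succeeds with probability $2/3$ on every instance with $H(\theta)\le H$. The constants $c_1,C_1>0$ are absolute.

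\begin{theorem}\label{thm:paths}
Let $K\ge2$ and $1\le\rho\le k$. There is a directed acyclic multigraph with at most $(2K)^k$ arcs, whose source--sink paths have at most $k$ arcs, with the following property. For all sufficiently large $H$, every $K$-agent algorithm with $\rho$ communication steps that solves the best path problem at complexity $H$ has time at least
\[
\frac{c_1}{k^4\ln K}\cdot\frac{H}{K^{1/(1+\lfloor k/\rho\rfloor)}}.
\]
\end{theorem}

\begin{theorem}\label{thm:matroid-lb}
For every integer $R\ge1$ and every $\alpha\ge1$ there is a matroid with at most $(C_1R^2\alpha)^R$ elements with the following property. For all $K$ and all sufficiently large $H$, every $K$-agent algorithm with $R$ rounds that solves the best basis problem at complexity $H$ has time greater than $\min\{\alpha H/K,\ c_1H/R\}$.
\end{theorem}

The last row of Table~\ref{tab} follows by taking the largest $R$ with $(C_1R^2\alpha)^R\le k$.

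\subsection{The Induction Step}

Consider a random instance together with random sets of arms $[n]=E_0\supseteq E_1\supseteq\cdots$ determined by it. Fix numbers $h'$ and $T$. A \emph{prober} for $E_s$ is a centralized algorithm that is told $E_s$ and all means outside $E_s$. Pulls outside $E_s$ are free. The prober makes at most $h'$ pulls in $E_s$ in a first phase and at most $T$ in a second phase, and then names an arm.

\begin{lemma}\label{lem:chain}
Suppose that for every $s<\rho$ and every first phase of a prober for $E_s$, there is an event $\B$, determined by the instance and the first phase, such that $\Pr[\B]\le\xi$ and every second phase satisfies
\[
\Pr[\neg\B\text{ and the named arm lies in }E_{s+1}]\le\zeta .
\]
Then in any $K$-agent algorithm with time $T$, with probability at least $1-\rho(\xi+KT\zeta/h')$, the agents together make at most $h'$ pulls in $E_\rho$ during the first $\rho$ rounds.
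\end{lemma}

\begin{proof}
Let $\A_s$ be the event that the agents make at most $h'$ pulls in $E_s$ during the first $s$ rounds. The event $\A_0$ is certain.

Fix $s<\rho$ and an agent $i$, and define a prober as follows. Its first phase simulates all agents for $s$ rounds, and gives up if that would take more than $h'$ pulls in $E_s$. Its second phase simulates agent $i$ alone in round $s+1$. It then picks $t\in[T]$ uniformly and names the arm of the agent's $t$-th pull overall, if that pull has been made.

The first phase, and hence $\B$, is the same for all $i$. Let $N$ count the pulls of all agents in $E_{s+1}$ during the first $s+1$ rounds. Summing over $i$ gives $\bE[N\cdot\mathbf 1(\A_s\setminus\B)]\le KT\zeta$. Markov's inequality gives $\Pr[\A_s\setminus\A_{s+1}]\le\xi+KT\zeta/h'$, and we sum over $s$.
\end{proof}

\subsection{Lower Bound for Paths}

Put $c=\lfloor k/\rho\rfloor$. By decreasing $k$ we may assume that $k=c\rho$.

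\paragraph{The Hard Input Distribution.}
Let $h=H/(2k+2)$. For $i\in[k]$ let $N_i=K(2K)^{k-i}$ and $\gamma_i=\sqrt{N_i/h}$, and let $\gamma_{k+1}=1/\sqrt h$.

Take the complete $K$-ary tree of depth $k$. A node at depth $i-1$ has $N_i$ \emph{slots} of level $i$, and $N_i/K$ of them lead to each child. A slot of level $i<k$ is one arc. A slot of level $k$ is a pair of parallel arcs. The solutions are the root--leaf paths, and the leaves may be merged into a sink.

Independently, each internal node makes one uniformly random slot \emph{special}. A special arc of level $i<k$ has mean $\frac12+\gamma_i$. The two arcs of a special slot of level $k$ have means $\frac12+\gamma_k\pm\gamma_{k+1}$, in random order. All other arcs have mean $\frac12$. The best path follows special slots, through nodes $v_0,\dots,v_k$ say.

For an internal node $v$, let $E(v)$ be the set of arcs that leave $v$ or a descendant of $v$. For a leaf, let $E(v)$ be the pair of arcs entering it. Then $|E(v_{i-1})|=2N_i$. Every arc of $E(v_{i-1})\setminus E(v_i)$ has gap at least $\gamma_i$, and both arcs of $E(v_k)$ have gap at least $\gamma_{k+1}$. Hence $H(\theta)\le2kh+2h=H$.

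We apply Lemma~\ref{lem:chain} with $E_s=E(v_{cs})$. Let $\Lambda=C_2k\ln(2K)$ for a large constant $C_2$, and put $\eta=1/(200\rho\Lambda)$ and $h'=\eta h$.

\begin{lemma}\label{lem:needle}
If $T\le h'$, then the hypothesis of Lemma~\ref{lem:chain} holds with $\xi=8\eta\Lambda$ and $\zeta=(8\Lambda T/h)^c+9/K$.
\end{lemma}

\begin{proof}
Given the prober's initial information, the special slots in $E_s$ are independent and uniform. Let $q_i=\lceil1/(\Lambda\gamma_i^2)\rceil$, so that $q_iN_i\ge h/\Lambda$. A slot of level $i$ \emph{opens} once it has been pulled $q_i$ times within one phase. At that moment we tell the prober whether it is special. Every node keeps at least half of its slots closed, since $2h'/q_i\le2\eta\Lambda N_i\le N_i/2$.

The likelihood ratio of a slot is the likelihood of its observed rewards if it is special, divided by their likelihood if it is not. Call it a \emph{violation} if this ratio leaves $[1/2,2]$ while the slot is closed or at the moment it opens. Until that moment the slot has at most $2q_i$ pulls. For each arc, and each mean that it could have in a special slot, the log-likelihood ratio has increments $O(\gamma_i)$ with expectation $O(\gamma_i^2)$. By Hoeffding's maximal inequality it stays in $[-0.3,0.3]$ for $2q_i$ steps, except with probability $e^{-\Omega(\Lambda)}$. There are $(2K)^k$ arcs, so a violation has probability at most $1/K$. We stop the prober at the first violation.

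Before a violation, the posterior probability that a given closed or just-opening slot of level $i$ is special is at most
\begin{equation}\label{eq:post}
\frac{2}{(N_i/2)\cdot(1/2)}=\frac8{N_i}.
\end{equation}
Let $\B$ be the event that the first phase opens a special slot before any violation. Then $\Pr[\B]\le h'\max_i8/(q_iN_i)\le8\eta\Lambda$.

The second phase opens at most $T/q_i$ slots of level $i$. Consider the $c$ levels $cs+1,\dots,cs+c$. Choose one position in the sequence of openings of each level, and apply \eqref{eq:post} to the chosen openings in the order in which they occur. A union bound over the choices shows that the second phase opens a special slot at all $c$ levels with probability at most $\prod_i8T/(q_iN_i)\le(8\Lambda T/h)^c$.

In the remaining case, one of these levels, say $i$, has no open special slot. A named arm in $E_{s+1}$ would specify $v_{i-1}$ and $v_i$. By \eqref{eq:post}, the special slot of the specified node leads to the specified child with posterior probability at most $(N_i/K)(8/N_i)=8/K$. Adding the three contributions gives $\zeta$.
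\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Let $\kappa=\eta/(250\rho)$, and suppose that $T\le\kappa hK^{-1/(c+1)}$. Then $T\le h'$, $\xi=0.04/\rho$, and
\[
\frac{KT\zeta}{h'}\le\frac\kappa\eta\big((8\Lambda\kappa)^c+9\big)\le\frac{0.04}{\rho}.
\]
By Lemma~\ref{lem:chain}, with probability at least $0.92$ the pair $E(v_k)$ receives at most $h'$ pulls in the first $\rho$ rounds. In that case the output of agent $1$ can be simulated with at most $2h'$ pulls of the pair.

Reveal everything except the order of the pair's two means. One pull contributes at most $22/h$ to the Kullback--Leibler divergence between the two orders. By Pinsker's inequality, the two laws of the transcript are within total variation distance $\sqrt{22\eta}\le0.1$. So the algorithm succeeds with probability at most $0.08+0.55<2/3$ on the random instance. Finally, $\kappa h=\Omega(H/(k^4\ln K))$.
\end{proof}

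\subsection{Lower Bound for Matroids}

Let $D$ be a power of two in $[10^7R^2\alpha,\,2\cdot10^7R^2\alpha]$. We first construct a code and a way of combining $D$ matroids.

\begin{lemma}\label{lem:code}
Let $m\ge D$ and $a=1024m$. There is a matrix $P\in\mathbb F_2^{(a/16)\times a}$ with the following properties.
\begin{enumerate}
\item Every nontrivial linear combination of its rows has Hamming weight at least $a/4$.
\item The kernel $\W$ of all but its last $\log_2D$ rows has minimum distance greater than $4m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a uniformly random matrix, the first property fails with probability at most $2^{a/16}e^{-a/8}$. The second fails with probability at most $(256e)^{4m}2^{-63m}$. The sum is less than $1$.
\end{proof}

For $x\in\W$, the last $\log_2D$ coordinates of $Px$ define a \emph{pointer} $\phi(x)\in[D]$. Since $P$ has full row rank, $\phi(x)$ is uniform when $x$ is. Introduce \emph{control elements} $[a]\times\{0,1\}$. Let $A_x=\{(i,x_i):i\in[a]\}$, and let $\bar A_x$ consist of the other control elements.

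\begin{lemma}\label{lem:mux}
Let $N_1,\dots,N_D$ be matroids of the same rank $r$ on a common set $E$ of size $m$. There is a matroid of rank $a+r$ on $E\cup([a]\times\{0,1\})$ such that
\[
\rk(A_x\cup Z)=a+\rk_{N_{\phi(x)}}(Z)\qquad\text{for all }x\in\W\text{ and }Z\subseteq E .
\]
\end{lemma}

\begin{proof}
For $x\in\W$ define
\[
\rk_x(Y)=\min\big\{|Y|,\ a+r,\ a+\rk_{N_{\phi(x)}}(Y\cap E)+|Y\cap\bar A_x|\big\}.
\]
This is a matroid rank function. To obtain it from $N_{\phi(x)}$, add $A_x$ as loops and $\bar A_x$ as coloops, take the union with the uniform matroid of rank $a$, and truncate to rank $a+r$.

Call $Y$ \emph{$x$-deficient} if $\rk_x(Y)<\min\{|Y|,a+r\}$. Such a set misses fewer than $m$ elements of $A_x$ and contains fewer than $m$ elements of $\bar A_x$. Suppose that $Y$ is $x$-deficient, $Y'$ is $x'$-deficient, and $|Y\triangle Y'|\le2$. Then $|A_x\cap\bar A_{x'}|<2m+2$, so $x=x'$ by Lemma~\ref{lem:code}.

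Let $\rk=\min_x\rk_x$. By the previous paragraph, on any four sets $Y$, $Y+e$, $Y+e'$, $Y+e+e'$ the function $\rk$ agrees with a single $\rk_x$. Unit increase and submodularity can be checked on such quadruples, so $\rk$ is a matroid rank function. For $x'\ne x$, the set $A_x\cup Z$ contains more than $4m$ elements of $\bar A_{x'}$, so it is not $x'$-deficient. Hence its rank is $\rk_x(A_x\cup Z)$, which is the stated value.
\end{proof}

\paragraph{The Hard Input Distribution.}
Let $h=H/(9R)$. Let $M_0$ consist of one coloop, which we call a \emph{leaf}, with mean $\frac12$.

To build $M_\ell$, let $E$ be the disjoint union of $D$ copies of the ground set of $M_{\ell-1}$. Let $N_i$ be $M_{\ell-1}$ on the $i$-th copy, with all other elements of $E$ as loops. Apply Lemma~\ref{lem:mux} with $a=a_\ell=1024|E|$. The resulting matroid $M_\ell$ has $n_\ell=(2049D)^\ell$ elements.

Draw the means of the copies independently and recursively, and draw $x\in\W$ uniformly. Give mean $\frac12+\gamma_\ell$ to $A_x$ and mean $\frac12-\gamma_\ell$ to $\bar A_x$, where $\gamma_\ell=\sqrt{a_\ell/h}$. All means in $E$ are within $\gamma_\ell/2$ of $\frac12$.

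The greedy algorithm takes $A_x$ and then the best basis of copy $\phi(x)$. The other copies are spanned by $A_x$. Consider the $i$-th largest mean of any basis, for each $i$: it is at most the $i$-th largest mean of the greedy basis. So a basis that omits an element of $A_x$, or uses one of $\bar A_x$, loses at least $\gamma_\ell/2$. Every other basis is $A_x$ together with a basis of copy $\phi(x)$. The complexity therefore exceeds that of this copy by at most $4n_\ell/\gamma_\ell^2\le9h$. Our instance is $M_R$, and it satisfies $H(\theta)\le H$.

Let $E_s$ be the copy of $M_{R-s}$ reached by following $s$ pointers. Put $\eta=1/128000$ and $h'=\eta h$.

\begin{lemma}\label{lem:hide}
If $T\le h'$ and $s<R$, then every prober for $E_s$ names an arm of $E_{s+1}$ with probability at most $3/D$.
\end{lemma}

\begin{proof}
Let $a,\gamma,x$ belong to the top level of $E_s$. The means inside the $D$ copies are independent of $x$, so we may reveal them. A pull of $(i,1)$, or a complemented pull of $(i,0)$, gives a noisy copy of $x_i$. Let $\Pr_0$ describe the same experiment with $x$ uniform in all of $\mathbb F_2^a$. Under $\Pr_0$ the posterior of $x$ is a product distribution. Let $\mu_i$ be the posterior mean of $(-1)^{x_i}$, which is a function of the transcript. Call a transcript \emph{calm} if at most $a/8$ coordinates have $|\mu_i|>1/2$.

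Fix any $x$, and draw the observations of each coordinate in advance. For $|\mu_i|>1/2$, the numbers of ones and zeros observed at $i$ must differ by more than $1/(5\gamma)$. By Kolmogorov's inequality, this happens within the first $q=1/(4000\gamma^2)$ observations with probability at most $1/40$, independently over $i$. By Hoeffding's inequality, more than $a/16$ coordinates are this fast with probability at most $e^{-a/400}\le1/D$. Since $2h'=qa/16$, at most $a/16$ coordinates are observed more than $q$ times. So the transcript is calm with probability at least $1-1/D$.

Given $\phi(x)$, the word $x$ is uniform on a set $\{x:Px=z\}$. By Bayes' rule and Fourier expansion, the likelihood ratio of a transcript under this law, relative to $\Pr_0$, is
\[
\sum_{y\in\mathbb F_2^{a/16}}(-1)^{y\cdot z}\prod_{i:\,(y^\top P)_i=1}\mu_i .
\]
On a calm transcript, each term with $y\ne0$ has absolute value at most $2^{-a/8}$, so the ratio is at most $2$. Averaging over the $D$ pointers, the probability that the transcript is calm and the guess is correct is at most $2/D$.
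\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid-lb}]
Suppose that $T\le\min\{\alpha H/K,h'\}$, and note that $h'=\eta H/(9R)$. Apply Lemma~\ref{lem:chain} with $\rho=R-1$, $\xi=0$ and $\zeta=3/D$. On the event in its conclusion, a prober for $E_{R-1}$ can simulate the output of agent $1$. The optimal basis contains exactly one leaf, namely the element of $E_R$. By Lemma~\ref{lem:hide}, the success probability is at most
\[
\frac{3R\alpha H}{Dh'}+\frac3D=\frac{27R^2\alpha}{\eta D}+\frac3D<\frac23 .\qedhere
\]
\end{proof}

\section{Fixed-Time Distributed Algorithms for General Families}
\label{sec:general}

In this section we prove our main theorem.

\begin{theorem}\label{thm:general}
Consider any problem with solutions of size at most $k$, possibly with nonlinear values, and let $K,\rho\ge1$. There is a $K$-agent algorithm with at most $\rho$ communication steps and time
\[
(kL)^{O(1)}\left(\frac{H}{K^{\rho/(\rho+k)}}+1\right)
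\]
that returns $S^*$ with probability at least $1-\delta$ whenever $H(\theta)\le H$.
\end{theorem}

Here and in Section~\ref{sec:matroid}, let $\eps_j=2^{-j}$. A \emph{level-$j$ estimate} of an arm is the average of $L4^j$ pulls. It is \emph{accurate} if its error is at most $\eps_j$, which fails with probability at most $2e^{-2L}$.

\subsection{A Covering Lemma}

Consider a finite set of \emph{items}, where each item $x$ has a \emph{rate} $p(x)>0$. For a set $G$ of items put $p(G)=\prod_{x\in G}p(x)$. A \emph{$\lambda$-sample} contains each item $x$ independently with probability $1-e^{-\lambda p(x)}$.

Let $\G$ be a family of nonempty sets of items. A \emph{cover} of $\G$ is a family $\C$ of nonempty sets of items such that every member of $\G$ contains a member of $\C$. Let $\tau(\G)$ be the minimum of $\sum_{C\in\C}p(C)$ over all covers.

The next lemma is a small-probability variant of the expectation threshold theorem of Park and Pham~\cite{PP}. We can afford a polynomial loss in $k$, which allows an elementary proof.

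\begin{lemma}\label{lem:cover}
If every member of $\G$ has at most $k$ items, then a $7k^2$-sample contains a member of $\G$ with probability at least $\min\{\tau(\G),1\}/6$.
\end{lemma}

\begin{proof}
Assume that $\G\ne\emptyset$. Let $\C$ be an optimal cover, and write $\tau=\tau(\G)$. Every $C\in\C$ is contained in a member of $\G$. Optimality has two further consequences.
\begin{enumerate}
\item[(a)] For every nonempty $U$ we have $\sum_{C\in\C:\,C\supseteq U}p(C)\le p(U)$. Otherwise we could replace these sets by $U$.
\item[(b)] For $C\in\C$, the link $\{G\setminus C:C\subseteq G\in\G\}$ either contains $\emptyset$ or has cover cost at least $1$. Otherwise we could replace $C$ by the sets $C\cup C'$, where $C'$ ranges over an optimal cover of the link.
\end{enumerate}
Let $X_x$ be independent Poisson variables with means $kp(x)$, so that $\{x:X_x>0\}$ is a $k$-sample. Put $Z=\sum_{C\in\C}\prod_{x\in C}(X_x/k)$. Then $\bE Z=\tau$, and (a) gives
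\[
\bE Z^2=\sum_{C,C'}p(C)p(C')\sum_{U\subseteq C\cap C'}\frac1{k^{|U|}p(U)}
\le\tau^2+\sum_Cp(C)\sum_{\emptyset\ne U\subseteq C}k^{-|U|}\le\tau^2+2\tau .
\]
So a $k$-sample contains a member of $\C$ with probability at least $(\bE Z)^2/\bE Z^2\ge\min\{\tau,1\}/3$.

A $7k^2$-sample is the union of $7k$ independent $k$-samples. Suppose that the first of them contains some $C\in\C$, and pass to the link of $C$. If the link contains $\emptyset$, we have found a member of $\G$. Otherwise, by (b) and the bound just proved, each further sample contains a member of an optimal cover of the link with probability at least $1/3$. When one does, we pass to the link again. Each passage shrinks the sets, so the expected number of further samples needed is at most $3k$. By Markov's inequality, $6k$ of them suffice with probability at least $1/2$.
\end{proof}

\subsection{The Algorithm}

\paragraph{Parameters.}
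Divide all values by $k$, which multiplies $H$ by $k^2$. The values are now $1$-Lipschitz and lie in $[0,1]$. We use only two consequences of $H(\theta)\le H$:
\begin{equation}\label{eq:count}
\Big|\bigcup\{S:\gap(S)\le\eps\}\Big|\le k+H\eps^2\ \text{ for all }\eps>0,
\qquad\gap(S)\ge H^{-1/2}\ \text{ for all }S\ne S^* .
\end{equation}
We may assume that $\rho\le\lceil k\log_2(2K)\rceil$, because at that value $K^{\rho/(\rho+k)}\ge K/2$. Put
\[
\beta=K^{\rho/(\rho+k)},\qquad\alpha=2K/\beta,\qquad\text{so that}\quad\alpha^\rho>\beta^k .
\]
Increase $H$ if necessary so that $H\ge4\beta$. Let $J=\lceil\log_4(H/\beta)\rceil$, which is the finest level that one agent can afford. Let $J^*=J+\lceil\log_4\beta\rceil+2$, so that $2\eps_{J^*}<H^{-1/2}$. Define
\[
g_j=4^{\max\{0,\,j-J\}},\qquad a_j=\frac{g_{j+1}}{64\beta},\qquad b_j=600\rho k^3L\,4^{J-j}.
\]
Note that $a_j\le1$ for $j<J^*$. Each real agent simulates $10^4L$ agents, so from now on there are $K'=10^4LK$ agents.

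\paragraph{Items.}
The agents share a list of items. Each item has a rate and a \emph{support}, which is a nonempty set of at most $k$ arms. Different items may have the same support. A set of at most $k$ items \emph{assembles} a solution $S$ if the union of their supports is $S$. Initially there is one item for each arm $u$, with support $\{u\}$ and rate $1/\beta$. Items are never changed or removed.

\medskip
The following steps are executed $\rho$ times, each time with fresh pulls.

\begin{quote}
\textbf{Step 1 (sampling).} Each agent independently draws a $7k^2$-sample $W_0$ of the items. It keeps only $b_0$ of them if there are more.

\textbf{Step 2 (local elimination).} For $j=1,\dots,J$, the agent computes a level-$j$ estimate of every arm in a support of $W_{j-1}$. The \emph{score} of $x\in W_{j-1}$ is the largest estimated value of a solution that contains the support of $x$ and is assembled by items of $W_{j-1}$. It is $-\infty$ if there is no such solution. The set $W_j$ consists of the $b_j$ items of highest score, or of all items if there are fewer.

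\textbf{Step 3 (communication).} All estimates are broadcast. For $1\le j\le J^*$, arm $u$ is \emph{known at level $j$} if at least $g_j$ agents computed a level-$\min\{j,J\}$ estimate of it. The average over the first $g_j$ such agents is its shared level-$j$ estimate. Every arm is known at level $0$, with estimate $0$. Let $j(u)$ be the highest level at which $u$ is known; it is then known at all lower levels too. A solution is known at level $j$ if all its arms are. Let $\F_j$ consist of the solutions known at level $j$ whose level-$j$ estimated value is within $2\eps_j$ of the best among them.

\textbf{Step 4 (new items).} For every arm $u$ with $j=j(u)<J^*$, let $\G_u$ be the family of sets of old items that assemble a solution of $\F_j$ containing $u$. Suppose that
\begin{equation}\label{eq:check}
\Big|\bigcup\F_j\Big|\le k+16H\eps_j^2\qquad\text{and}\qquad\alpha\,\tau(\G_u)\le a_j .
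\end{equation}
Then, for each $C$ in an optimal cover of $\G_u$, create an item of rate $\alpha p(C)$. Its support is the union of $\{u\}$ and the supports in $C$.
\end{quote}

At the end, the agents consider all solutions that were known at level $J^*$ in some round. They return the one with the highest level-$J^*$ estimated value. Step 4 and the output depend only on shared information, so there are $\rho$ communication steps.

\paragraph{Running Time.}
In one round a simulated agent makes at most $\sum_{j=1}^Jkb_{j-1}L4^j=O(\rho k^4L^3H/\beta)$ pulls. Multiplying by $\rho K'/K$ gives the bound of Theorem~\ref{thm:general}.

\subsection{Proof of Theorem~\ref{thm:general}}

We first show that the new items cannot overload the agents.

\begin{lemma}\label{lem:load}
All rates are at most $1$. At the start of round $s$, for every set $Z$ of arms, the items with support inside $Z$ have total rate at most $s(|Z|/\beta+2k+L)$.
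\end{lemma}

\begin{proof}
Both claims hold initially. The items created for $u$ in one round contain $u$ in their supports, and have total rate at most $a_{j(u)}\le1$. So the arms $u\in Z$ with $j(u)<J$ add at most $|Z|/\beta$. By the first condition in \eqref{eq:check}, all arms with $j(u)\ge J$ together add at most
\[
\sum_{j=J}^{J^*-1}\big(k+16H4^{-j}\big)\frac{4^{j+1-J}}{64\beta}\le2k+(J^*-J)\le2k+L .\qedhere
\]
\end{proof}

Fix a round and condition on the earlier rounds. Let $A_j$ be the union of the solutions with gap at most $6\eps_j$. In particular $A_0=[n]$. Let $\G^*_{u,j}$ be the family of item sets that assemble a solution which contains $u$ and has gap at most $4\eps_j$. Let $\pi_{u,j}$ be the probability that a $7k^2$-sample contains a member of $\G^*_{u,j}$. These objects do not depend on the current round. Call the round \emph{good} if the following hold.
\begin{enumerate}
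\item[(G1)] All local and shared estimates are accurate.
\item[(G2)] For all $0\le j\le J$, every agent's sample has at most $b_j$ items with support inside $A_j$.
\item[(G3)] For all $u$ and $j<J^*$ with $\pi_{u,j}\ge8Lg_{j+1}/K'$, at least $g_{j+1}$ samples contain a member of $\G^*_{u,j}$.
\end{enumerate}

For (G1), note that the decision to compute an estimate precedes the pulls that it uses, so Hoeffding's inequality applies. For (G2), Lemma~\ref{lem:load} and \eqref{eq:count} bound the expected number of such items by
\[
7k^2\rho\,(36\cdot4^{J-j}+3k+L)\le b_j/2 .
\]
Chernoff bounds show that each single requirement in (G2) and (G3) fails with probability at most $e^{-L}$. By a union bound, all rounds are good with probability at least $1-\delta$.

\begin{lemma}\label{lem:track}
In a good round, if $j<J^*$ and $u$ is not known at level $j+1$, then $\alpha\,\tau(\G^*_{u,j})\le a_j$.
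\end{lemma}

\begin{proof}
Suppose that an agent's sample contains $G\in\G^*_{u,j}$, and let $S$ be the solution that $G$ assembles. We show by induction that $G\subseteq W_i$ for all $i\le\min\{j,J\}$. For $i=0$ this follows from (G2).

Suppose that $G\subseteq W_{i-1}$. Then every item of $G$ has score at least $f_S(\theta)-\eps_i\ge f_{S^*}(\theta)-5\eps_i$. Any item with so high a score has its support inside a solution of gap at most $6\eps_i$, and hence inside $A_i$. By (G2) there are at most $b_i$ such items, so all of them are kept. This completes the induction.

It follows that the agent computes a level-$\min\{j+1,J\}$ estimate of $u$. Fewer than $g_{j+1}$ agents did so. By (G3) and Lemma~\ref{lem:cover},
\[
\min\{\tau(\G^*_{u,j}),1\}\le6\pi_{u,j}<\frac{48Lg_{j+1}}{K'}\le\frac{g_{j+1}}{128K}=\frac{a_j}\alpha<1 .\qedhere
\]
\end{proof}

Let $\Phi$ be the maximum of $p(G)$ over the item sets $G$ that assemble $S^*$.

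\begin{lemma}[Amplification Lemma]\label{lem:amp}
In a good round, either $S^*$ is known at level $J^*$, or Step 4 multiplies $\Phi$ by at least $\alpha$.
\end{lemma}

\begin{proof}
Choose $u\in S^*$ with the smallest $j=j(u)$, and suppose that $j<J^*$. The solution $S^*$ is known at level $j$. By (G1), $S^*\in\F_j$, and every solution in $\F_j$ has gap at most $4\eps_j$. Together with \eqref{eq:count}, this gives the first condition in \eqref{eq:check}. It also gives $\G_u\subseteq\G^*_{u,j}$, so the second condition follows from Lemma~\ref{lem:track}. Thus items are created for $u$.

Let $G$ attain $\Phi$. Then $G\in\G_u$, so $G$ contains a member $C$ of the chosen cover. Replace $C$ in $G$ by the item created from it. The resulting set has at most $k$ items and still assembles $S^*$, and the product of its rates is $\alpha\Phi$.
\end{proof}

Suppose that all rounds are good. Initially $\Phi\ge\beta^{-k}$, and $\Phi\le1$ always holds by Lemma~\ref{lem:load}. Since $\alpha^\rho\beta^{-k}>1$, Lemma~\ref{lem:amp} implies that $S^*$ is known at level $J^*$ in some round. Every value estimated at that level has error at most $\eps_{J^*}$, and every other solution has gap greater than $2\eps_{J^*}$. Hence the algorithm returns $S^*$. \qed

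\section{Fixed-Time Distributed Algorithms for Matroids}
\label{sec:matroid}

In this section $\F$ is the set of bases of a matroid, and values are additive.

\begin{theorem}\label{thm:matroid}
For every matroid of rank $k$, every $K\ge1$ and every $\alpha\ge2$, there is a $K$-agent algorithm with $O(1+\ln(kK)/\ln\alpha)$ communication steps and time $O(L^5(\alpha H/K+1))$ that returns the best basis with probability at least $1-\delta$ whenever $H(\theta)\le H$.
\end{theorem}

We first remove loops and coloops. All gaps are then at most $1$, so $n\le H$. Given weights $w$, order the elements by decreasing weight, breaking ties by index. The \emph{greedy basis} of a set consists of its elements that are not spanned by their predecessors in the set. Write $\cl$ for the span, and let
\[
\thr_w(e)=\sup\big\{t:\ e\in\cl(\{e'\ne e:w(e')\ge t\})\big\}.
\]
We use the following standard facts; see \cite{Oxley,CGL}.
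\begin{enumerate}
\item[(M1)] We have $e\in S^*$ if and only if $\theta_e>\thr_\theta(e)$, and $\Delta_e=|\theta_e-\thr_\theta(e)|$.
\item[(M2)] Changing every weight by at most $\eps$ changes every threshold by at most $\eps$.
\item[(M3)] Inserting one element into a set removes at most one element from its greedy basis.
\item[(M4)] Let $B$ be the greedy basis of the ground set. For every $t$, the elements of $B$ of weight at least $t$ span all elements of weight at least $t$. Hence, for $e\notin B$, $\thr_w(e)$ is the largest $t$ for which these elements of $B$ span $e$, and $\thr_w(e)\ge w(e)$.
\end{enumerate}

\subsection{Special Case of Few Arms}

The following lemma is ordinary batched elimination.

\begin{lemma}\label{lem:batch}
Given a set of $m\le H$ arms that contains $S^*$, the agents can find $S^*$ with probability $1-\delta/2$ in $\lfloor\log_\alpha m\rfloor+1$ steps, using time $O(L\alpha H/K+1)$ per round.
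\end{lemma}

\begin{proof}
Deleting elements outside $S^*$ and contracting elements of $S^*$ cannot decrease the remaining gaps. When $m'$ arms remain, let $\eps^2=m'/(16\alpha H)$. Pull each arm $\lceil L/\eps^2\rceil$ times, splitting the work evenly. With high probability the resulting estimates $w$ have error at most $\eps$.

Contract $e$ if $w(e)>\thr_w(e)+2\eps$, and delete it if $w(e)<\thr_w(e)-2\eps$. These decisions are correct by (M1) and (M2). Every remaining arm has gap at most $4\eps$, so at most $16\eps^2H=m'/\alpha$ arms remain.
\end{proof}

\subsection{Reducing the Number of Arms}

If $H<4kK$, then Lemma~\ref{lem:batch} proves the theorem. Otherwise put $n_j=H4^{-j}$, and let $J\ge1$ satisfy $kK\le n_J<4kK$.

To \emph{measure} an arm $e$ is to compute and broadcast a level-$J$ estimate $w(e)$ from pulls reserved for this purpose. Each arm is measured at most once. In the analysis we draw all of $w$ in advance, condition on it, and assume that it is accurate. Let $B$ be the greedy basis for $w$, and define
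\[
A_j=B\cup\{e\notin B:\ \thr_w(e)\le w(e)+5\eps_j\}\qquad(1\le j\le J).
\]
By (M1), (M2) and (M4), the elements of $A_j\setminus B$ have $\Delta_e\le7\eps_j$. Hence
\begin{equation}\label{eq:Aj}
|A_j|\le k+49n_j\le50n_j .
\end{equation}
When an agent computes a level-$j$ estimate of $e$, let $u(e)$ denote that estimate plus $3\eps_j$. If the estimate is accurate, then $w(e)<u(e)\le w(e)+5\eps_j$, and (M4) gives
\begin{equation}\label{eq:far}
e\in\cl(\{b\in B:w(b)>u(e)\})\qquad\text{whenever }e\notin A_j .
\end{equation}

The next procedure takes the set $Q$ of measured arms and a number $d\in[1,k]$. It needs no communication until its end, since the random assignment can be drawn from shared randomness or announced in one extra step.

\begin{quote}
\textbf{Nominate$(Q,d)$.} Assign every arm outside $Q$ to an independent, uniformly random agent. Each agent starts with its share $V_0$ and does the following for $j=1,\dots,J$.
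\begin{enumerate}
\item Compute level-$j$ estimates on $V_{j-1}$. Order $Q\cup V_{j-1}$ using the weights $w$ on $Q$ and $u$ on $V_{j-1}$.
\item Let $X$ contain each element of $V_{j-1}$ independently with probability $p_j=Kd/(200J\alpha n_j)$. For $e\in V_{j-1}$, compute the probability $\sigma(e)$ that $e$ is not spanned by its predecessors in $Q\cup X$.
\item Set $V_j=\{e\in V_{j-1}:\sigma(e)\ge1/2\}$.
\end{enumerate}
The agent nominates the arms of $V_J$.
\end{quote}

\begin{lemma}\label{lem:few}
If $|B\setminus Q|\le d$ and the estimates are accurate, then $|V_j\setminus A_j|\le2d/p_j$ for every agent and every $j\in[J]$.
\end{lemma}

\begin{proof}
Fix $X$. Let $Y$ consist of the elements of $X\setminus A_j$ that lie in the greedy basis of $Q\cup X$. They also lie in the greedy basis of the smaller set $(Q\cap B)\cup Y$. Insert the elements of $B\setminus Q$ into this set, with weights $w$. By \eqref{eq:far}, no element of $Y$ remains in the greedy basis. So $|Y|\le d$ by (M3). Averaging over $X$ gives
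\[
\sum_{e\in V_{j-1}\setminus A_j}p_j\sigma(e)=\bE|Y|\le d ,
\]
and every element of $V_j$ has $\sigma(e)\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:lost}
There is an event of probability at least $1/2$, depending only on the assignment, on which the following holds. If the estimates are accurate, then all but at most $d/\alpha$ elements of $B\setminus Q$ are nominated.
\end{lemma}

\begin{proof}
For $b\in B$, let $B_b$ be the set of predecessors of $b$ in $B$ under $w$. For any set $Z$, add the elements of $B$ to $Z$ in order. The rank increases exactly $k-\rk(Z)$ times, so
\begin{equation}\label{eq:rank}
\big|\{b\in B:b\in\cl(B_b\cup Z)\}\big|=\rk(Z)\le|Z| .
\end{equation}

Let $b\in B\setminus Q$, and let $V_0$ be the share that contains it. Let $\psi_j(b)$ be the probability that $b\in\cl(B_b\cup Z)$, where $Z$ contains each element of $(V_0\cap A_j)\setminus\{b\}$ independently with probability $p_j$. This number depends only on the assignment.

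Suppose that $b\in V_{j-1}$. Every predecessor of $b$ at level $j$ has weight at least $u(b)>w(b)$. Those in $Q$ lie in $\cl(B_b)$ by (M4), and those in $X\setminus A_j$ lie in $\cl(B_b)$ by \eqref{eq:far}. The remaining ones belong to $(X\cap A_j)\setminus\{b\}$. Since $V_{j-1}\subseteq V_0$, we get $1-\sigma(b)\le\psi_j(b)$. So $b$ can be discarded at level $j$ only if $\psi_j(b)>1/2$.

Over the random assignment, $Z$ contains each element of $A_j$ independently with probability at most $p_j/K$. Monotonicity of the span, \eqref{eq:rank} and \eqref{eq:Aj} give
\[
\sum_{b\in B\setminus Q}\bE\,\psi_j(b)\le\frac{p_j|A_j|}K\le\frac d{4J\alpha}.
\]
Hence the expected number of $b$ with $\psi_j(b)>1/2$ for some $j$ is at most $d/(2\alpha)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
The algorithm has three phases. An agent stops pulling if it would exceed the time bounds below, so these bounds hold in every run.

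With probability at least $1-\delta/4$, the following holds throughout the first two phases. All estimates are accurate. Every share has size $O(Ln_0/K)$ and contains $O(Ln_j/K)$ elements of each $A_j$. This follows from Chernoff bounds, \eqref{eq:Aj} and $n_j\ge K$. We assume this event.

\emph{Phase 1: finding $B$.} Start with $Q=\emptyset$ and $d=k$. While $d\ge1$, run $L$ independent copies of Nominate$(Q,d)$ in one round. In the next round, measure all nominated arms and add them to $Q$. Then divide $d$ by $\alpha$.

By Lemma~\ref{lem:lost}, each iteration preserves $|B\setminus Q|\le d$ except with probability $2^{-L}$. These failures have total probability at most $\delta/4$. After $\lfloor\log_\alpha k\rfloor+1$ iterations we have $B\subseteq Q$, and the agents obtain $B$ as the greedy basis of $Q$.

By Lemma~\ref{lem:few}, $|V_j|=O(L\alpha n_j/K)$. One level of one copy therefore takes time $O(L^2\alpha H/K)$. One iteration, including the measurements, takes time $O(L^4\alpha H/K)$, and there are at most $L$ iterations.

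\emph{Phase 2: filtering.} By (M4), the agents now know $\thr_w(e)$ for every $e\notin B$. Assign these arms at random. For $j=1,\dots,J$, each agent computes level-$j$ estimates of its remaining arms and discards those with $u(e)<\thr_w(e)$.

An arm $e\in S^*$ is never discarded, because
\[
u(e)\ge\theta_e+2\eps_j>\thr_\theta(e)+2\eps_j\ge\thr_w(e).
\]
The arms that survive level $j$ lie in $A_j$, so this round takes time $O(L^3H/K)$.

\emph{Phase 3: finishing.} The survivors and $B$ together contain $S^*$, and they number at most $|A_J|\le200kK$. Apply Lemma~\ref{lem:batch}.

The number of communication steps is $O(1+\log_\alpha k+\log_\alpha(200kK))$, and the total failure probability is at most $\delta$.
\end{proof}

\end{document}
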